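# How many should I observe?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Schlag's model of social learning, individuals face a multi-armed bandit with payoffs in a known interval and revise their actions after observing others. With one observation, a single rule does at least as well as every improving rule, in every bandit and every state. With two observations there is no such rule. We ask whether a larger sample restores one, and answer the question for an infinite population with random sampling. If there are two actions, four observations are necessary and sufficient for one rule to dominate all improving rules based on two observations, and a number of observations polynomial in $M$ suffices to dominate all improving rules based on $M$. If there are three or more actions, no finite number of observations suffices to dominate all improving rules based on two.

JEL classification numbers: C72, C79, D83.

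Keywords: social learning, multi-armed bandit, imitation, improving rule, dominant rule, sample size.

## 1 Introduction

This paper returns to a model of Schlag [4, 5] in which individuals learn about a multi-armed bandit by observing each other. A behavioral rule is *improving* if it never lowers the expected payoff of a population that uses it. One rule *dominates* another if it raises this payoff at least as much in every bandit and every state. When each individual observes one other, the proportional imitation rule dominates all improving rules [4]. When she observes two others (*double sampling*), no rule does [5]. Schlag therefore selects among the double sampling rules that dominate all improving rules for the smaller sample.

His criterion raises a question that appears not to have been studied. Is there a rule, based on a still larger sample, that dominates all improving *double* sampling rules? Such a rule would know nothing about the bandit, yet would do as well as the best double sampling rule chosen with full knowledge of it.

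The established way of using a larger sample, the sequential proportional observation rule of Schlag [6] and Hofbauer and Schlag [2], fails this test at every sample size. We find that the answer depends on the number of actions. In an infinite population with random sampling:

i) with two actions, four observations suffice to dominate all improving double sampling rules, and three do not;

ii) with two actions and any $M\ge2$, the number of observations needed to dominate all improving rules with sample size $M$ is at least $2M-1$ and at most of order $M^6(\log M)^3$;

iii) with three or more actions, there are two improving double sampling rules such that no rule with a finite sample dominates both.

The rule behind i) is simple. A double sampling rule of the kind constructed in [5] imitates proportionally, at a rate set by the other observation. Take for each observation the largest rate that any such rule uses. The resulting switching probabilities can add up to more than one. Now split four observations into two pairs, and discount the rates in each pair by the largest possible excess in the other. This restores feasibility and still leaves the rule at least as fast as each of the original ones. For any number of actions, the corrected rule dominates all double sampling rules of this kind and generates an aggregate monotone dynamic. With two actions, a small modification dominates all improving double sampling rules.

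The two rules in iii) depend on the names of the actions. The same obstruction arises for two rules with sample size three that do not.

Section two describes the model and Section three the rules. Section four contains the positive results and Section five the population dynamics. Section six proves iii). The Appendix proves a lemma from Section four and the bounds in ii).

## 2 The Setting

The set of actions is $A=\{1,\dots,n\}$, $n\ge2$. Payoffs lie in a known interval, normalized to $[0,1]$. A *bandit* $P$ assigns to each action $i$ a payoff distribution $P_i$ with finite support and mean $\pi_i$. We write $\pi(Q)$ for the mean of a distribution $Q$ and $\delta_x$ for the point mass at $x$.

The population is infinite, as in Section 5 of [5]. Its *state* $p$ lists the shares of the actions. Put
$$\bar\pi=\sum_i p_i\pi_i,\qquad \operatorname{Var}=\sum_i p_i(\pi_i-\bar\pi)^2=\sum_{i<j}p_ip_j(\pi_i-\pi_j)^2 .$$

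An individual with *sample size* $M$ sees her own action and payoff and those of $M$ others. We call these $M+1$ individuals her *group*. Its members are independent: each uses action $i$ with probability $p_i$ and then receives a payoff drawn from $P_i$. A *behavioral rule* $F$ maps the actions and payoffs of the group to a distribution on $A$. If $p_i'$ is the resulting probability of choosing $i$, the *expected improvement* is
$$EIP_F(p,P)=\sum_i(p_i'-p_i)\pi_i .$$

The rule $F$ is *improving* if $EIP_F\ge0$ for all $p$ and $P$. It *dominates* $F'$ if $EIP_F\ge EIP_{F'}$ for all $p$ and $P$. The two rules may have different sample sizes.

Let $N(M,n)$ be the least sample size of a rule that dominates all improving rules with sample size $M$, and let $N(M,n)=\infty$ if there is no such rule. The results quoted above say that $N(1,n)=1$ and $N(2,n)>2$.

## 3 Examples

Let $L\ge0$ be a symmetric function of $M-1$ payoffs such that
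$$\frac1M\sum_{b=1}^M y_b\,L(y_{-b})\le1\qquad\text{for all }y\in[0,1]^M, \tag{1}$$
where $y_{-b}$ omits $y_b$. An individual with payoff $x$ who observes the payoffs $y$ can then imitate individual $b$ with probability $\frac1M L(y_{-b})[y_b-x]_+$, and otherwise keep her action. We call this *proportional imitation with rate $L$*. The rate is independent of the two payoffs being compared, so the net flow from action $j$ to action $i$ is $E[L]\,p_ip_j(\pi_i-\pi_j)$. Hence
$$p_i'=p_i+E[L]\,p_i(\pi_i-\bar\pi),\qquad EIP=E[L]\operatorname{Var}. \tag{2}$$
The *proportional imitation rule* of [4] is the case $M=1$, $L=1$.

For $M=2$ the rate is a function $\sigma\ge0$ of one payoff. We call $\sigma$ *feasible* if it satisfies (1), that is, if
$$y\sigma(z)+z\sigma(y)\le2\qquad\text{for all }y,z\in[0,1],$$
and we denote the rule by $F^\sigma$. The *adjusted proportional imitation rule* $\hat F$ of [5] has $\sigma(y)=2-y$. The rule $\tilde F$, which Schlag uses to show that no double sampling rule is dominant, has $\sigma(y)=2$ for $y\le\frac12$ and $\sigma(y)=0$ otherwise.

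Next, declare each member of the group a *success* with probability equal to her payoff. Choose the action of a uniformly random success, or of a uniformly random member if there is none. We call this rule $S^M$. It has the same aggregate behavior as sequential proportional observation [2, 6]. With $q=1-\bar\pi$,
$$p_i'=p_i\pi_i(1+q+\dots+q^M)+p_i(1-\pi_i)q^M=p_i+(1+q+\dots+q^{M-1})\,p_i(\pi_i-\bar\pi). \tag{3}$$
In particular, $S^2$ and $\hat F$ have the same expected improvement.

We now introduce the rule of main interest. Taking $z=1$ and $z=y$ shows that every feasible $\sigma$ is bounded by
$$\bar\sigma(y)=\min\{2,1/y\},\qquad \bar\sigma(0)=2 .$$
The function $\bar\sigma$ is not itself feasible. Define its *excess* $Z$ by
$$T(y,z)=\tfrac12\left[y\bar\sigma(z)+z\bar\sigma(y)\right],\qquad Z(y,z)=[T(y,z)-1]_+ .$$
Since $\bar\sigma\le2$,
$$0\le Z(y,z)\le[y+z-1]_+\le\min\{y,z\}. \tag{4}$$
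We abbreviate $\bar\sigma_c=\bar\sigma(y_c)$, $T_{ab}=T(y_a,y_b)$ and $Z_{ab}=Z(y_a,y_b)$. The *corrected proportional imitation rule* has sample size four and rate
$$L(y_1,y_2,y_3)=\tfrac13\left[\bar\sigma_1(1-Z_{23})+\bar\sigma_2(1-Z_{13})+\bar\sigma_3(1-Z_{12})\right]. \tag{5}$$
From now on $L$ denotes this function. It is nonnegative by (4). The left side of (1) is the average, over the three splittings of the sample into pairs $\{a,b\}$ and $\{c,d\}$, of
$$\tfrac12\left[T_{ab}(1-Z_{cd})+T_{cd}(1-Z_{ab})\right].$$
As $T\le1+Z$, this expression is at most $1-Z_{ab}Z_{cd}\le1$. So the rule is well defined.

## 4 Selection Among the Rules

We first record what an improving rule can do when there are two actions. Let $m=M+1$ and $\Delta=\pi_1-\pi_2$. Write $k/m+f_k$ for the probability of choosing action 1, given that exactly $k$ members of the group use it. Then
$$p_1'-p_1=\sum_{k=0}^m\binom mk p_1^kp_2^{m-k}f_k,\qquad EIP=(p_1'-p_1)\Delta. \tag{6}$$

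**Lemma 1** *Let $n=2$ and let $F$ be improving with sample size $M$.*

*(a) $f_0=f_m=0$, and $|f_k|\le2k|\Delta|$ for all $k$.*

*(b) $mf_1=\lambda(P_2)\Delta$, where $0\le\lambda\le m$. On any fixed finite support, $\lambda(Q)$ is a polynomial of degree at most $M-1$ in the probabilities.*

*(c) $R(Q)=1-\pi(Q)\lambda(Q)$ is the expectation of a fixed nonnegative function of $M$ independent draws from $Q$.*

*(d) If $M=2$, there are feasible $\sigma^1,\sigma^2$ such that*
$$EIP_F=p_1p_2\Delta^2\left(p_1E_{P_1}\sigma^1+p_2E_{P_2}\sigma^2\right).$$

**Proof.** (in Appendix A)

Part (d) is essentially the two-action case of Theorem 1 in [5]. The function $\lambda$ is the speed at which a rare action spreads or disappears, since $EIP/p_1\to\lambda(P_2)\Delta^2$ as $p_1\to0$. Consequently, a rule that dominates $F$ has a weakly larger $\lambda$ and a weakly smaller $R$.

The next lemma shows that the discount in (5) is never too large.

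**Lemma 2** *For every feasible $\sigma$ and all $y_1,y_2,y_3\in[0,1]$,*
$$3L(y_1,y_2,y_3)\ge\sigma(y_1)+\sigma(y_2)+\sigma(y_3).$$

**Proof.** Assume $y_1\ge y_2\ge y_3$ and put $e_a=\bar\sigma_a-\sigma(y_a)\ge0$. Feasibility of $\sigma$ gives
$$2Z_{ab}\le y_ae_b+y_be_a. \tag{7}$$

Suppose first that $Z_{23}=0$, so that $T_{23}\le1$. By (7),
$$\bar\sigma_2Z_{13}+\bar\sigma_3Z_{12}\le T_{23}\,e_1+\tfrac12y_1\bar\sigma_3\,e_2+\tfrac12y_1\bar\sigma_2\,e_3\le e_1+e_2+e_3,$$
which is the claim.

Suppose now that $Z_{23}>0$. By (4), $y_2+y_3>1$. Hence $y_3>0$ and $y_1\ge y_2>\frac12$, so $\bar\sigma_1=1/y_1$, $\bar\sigma_2=1/y_2$ and $T_{12}\ge1$. The function $T(y,y_3)=\frac12(y\bar\sigma_3+y_3/y)$ is nondecreasing for $y\ge y_2$, because $\bar\sigma_3\ge1/y\ge y_3/y^2$. Thus $T_{13}\ge T_{23}>1$, and $Z_{ab}=T_{ab}-1$ for all three pairs. It follows that $3L=\Psi(\bar\sigma_1,\bar\sigma_2,\bar\sigma_3)$, where
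$$\Psi(s_1,s_2,s_3)=2(s_1+s_2+s_3)-y_1s_2s_3-y_2s_1s_3-y_3s_1s_2 .$$

For $\{a,b,c\}=\{1,2,3\}$ let $w_{ab}=(y_a+y_b-y_c)/(y_ay_b)$. These weights are positive since $y_2+y_3>y_1$, and they satisfy $w_{ab}y_b+w_{ac}y_c=2$. Therefore
$$\sum_a\sigma(y_a)=\sum_{a<b}w_{ab}\,\frac{y_a\sigma(y_b)+y_b\sigma(y_a)}2\le\sum_{a<b}w_{ab}=\Psi\!\left(\frac1{y_1},\frac1{y_2},\frac1{y_3}\right).$$
Finally, $\Psi(1/y_1,1/y_2,s_3)$ is affine in $s_3$ with slope $2-2T_{12}\le0$, and $\bar\sigma_3\le1/y_3$. So the right side is at most $3L$. ■

**Theorem 1** *(a) For every $n\ge2$, the corrected proportional imitation rule dominates $F^\sigma$ for all feasible $\sigma$.*

*(b) For $n=2$, there is a rule with sample size four that dominates all improving double sampling rules.*

*(c) For every $n\ge2$, no rule with sample size three dominates both $\hat F$ and $\tilde F$.*

*In particular, $N(2,2)=4$.*

**Proof.** Part (a) follows from (2) and Lemma 2.

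For (b), define $L^*$ on three members of a group by (5), with $Z_{ab}$ replaced by zero whenever $a$ and $b$ use different actions. In a group of five with payoffs $y_1,\dots,y_5$, let $I$ be the set of members using action 1 and let $k=|I|$. Choose action 1 with probability
$$\psi=\frac k5+\frac1{20}\sum_{a\in I,\ b\notin I}(y_a-y_b)\,L^*_{-ab},$$
where $L^*_{-ab}$ is evaluated on the three members other than $a$ and $b$.

We check that $\psi$ is a probability. Since $1-\psi$ has the same form with the actions exchanged, it is enough to show that $\psi\ge0$. With $L$ in place of $L^*$, the expression equals
$$\frac15\sum_{a\in I}\Big[1+\frac14\sum_{b\ne a}(y_a-y_b)L_{-ab}\Big],$$
because the terms with $b\in I$ cancel. Each bracket is affine in $y_a$. It is nonnegative at $y_a=0$ by (1) and at least one at $y_a=1$, so it is at least $y_a$.

By (4), the difference $L^*_{-ab}-L_{-ab}$ is a sum of terms in $[0,\frac23y_{a'}]$, one for each remaining pair $a'\in I$, $b'\notin I$. A given $a'$ occurs for $(k-1)(5-k)(4-k)\le6$ triples $(a,b,b')$. Hence
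$$\psi\ge\frac15\sum_{a\in I}y_a-\frac1{20}\cdot6\cdot\frac23\sum_{a'\in I}y_{a'}=0 .$$

By independence, this rule has $EIP=p_1p_2\Delta^2E[L^*]$. In view of Lemma 1(d), it remains to show that
$$3L^*\ge\sum_{a=1}^3\sigma^{i_a}(y_a)$$
for any three members with actions $i_a$ and payoffs $y_a$. If all three use the same action, this is Lemma 2. Otherwise exactly two of them, $a$ and $b$, use the same action. Define $e_a=\bar\sigma_a-\sigma^{i_a}(y_a)\ge0$, and likewise $e_b$ and $e_c$. Then (7) applies to the pair $a,b$ and gives $\bar\sigma_cZ_{ab}\le e_a+e_b\le e_a+e_b+e_c$, as required.

For (c) we may assume $n=2$. Indeed, if all further actions pay zero, replacing any choice of them by action 1 cannot lower the expected improvement. Suppose that a rule with sample size three dominates $\hat F$ and $\tilde F$. Let $Q_t=(1-t)\delta_{1/2}+t\delta_1$, which has mean $(1+t)/2$. The rule $F^\sigma$ has $\lambda(Q)=E_Q\sigma$, so $R(Q_t)$ equals $(1-t)^2/4$ for $\hat F$ and $t^2$ for $\tilde F$. The dominating rule therefore satisfies
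$$0\le R(Q_t)\le\min\{t^2,(1-t)^2/4\},\qquad0\le t\le1 .$$
Thus $R(Q_t)$, a polynomial of degree at most three, has double zeros at $0$ and $1$ and vanishes identically. But $R(Q_t)=1-\frac12(1+t)\lambda(Q_t)$ equals one at $t=-1$. ■

The function $R$ also shows why the known rules for larger samples do not help. A rule that first converts payoffs into successes and failures, such as $S^M$, has $R(\delta_{1/2})=R(\frac12\delta_0+\frac12\delta_1)$. If it dominated $\tilde F$, this number would be zero. Lemma 1(c) would then give $R(\delta_0)=0$, whereas $R(\delta_0)=1$.

With two actions, every sample size can be overtaken in the same sense.

**Theorem 2** *There is a constant $C$ such that for all $M\ge2$,*
$$M+2\lfloor M/2\rfloor\le N(M,2)\le CM^6(\ln M)^3 .$$

**Proof.** (in Appendix B)

The upper bound does not follow from the law of large numbers. However large the sample, a sufficiently rare action is almost never seen more than once. The dominating rule must match every competitor exactly in such states. We do not know the true order of $N(M,2)$.

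## 5 Population Dynamics

Let $y$ and $z$ be the payoffs of two independent members of the population, and put $u=E\bar\sigma(y)$ and $\zeta=EZ(y,z)$. By (2) and (5), a population using the corrected proportional imitation rule follows
$$p_i'=p_i+u(1-\zeta)\,p_i(\pi_i-\bar\pi).$$
Lemma 2 with $\sigma=1$ shows that $u(1-\zeta)\ge1$. This is therefore an aggregate monotone dynamic in the sense of Samuelson and Zhang [3], like the dynamic generated by $\hat F$.

Its speed, unlike that of $\hat F$, depends on more than the average payoff. If all payoffs are at most $\frac12$, the speed is 2. If all are at least $\frac12$, then $\zeta=\bar\pi u-1$ and the speed is $u(2-\bar\pi u)$. This is one step of Newton's method for computing $1/\bar\pi$, started at $u=E[1/y]$.

## 6 A Scenario with Three Actions

With a third action, individuals who abandon a bad action may have to choose between two good ones. An improving rule can be biased in this choice.

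Let $n\ge3$. Define double sampling rules $F^+$ and $F^-$ that agree with $S^2$ except in one case. If the three members use the actions $1,2,3$ and the successes are exactly the users of $i$ and $i+1$ (modulo 3), then $F^\pm$ chooses $i$ with probability $\frac12\pm\frac16$ and otherwise chooses $i+1$.

**Theorem 3** *Let $n\ge3$. The rules $F^+$ and $F^-$ dominate the proportional imitation rule and hence are improving. No rule with a finite sample size dominates both, even if only bandits with payoffs in $\{0,1\}$ are considered. Thus $N(M,n)=\infty$ for all $M\ge2$.*

*There are also two improving rules with sample size three, each invariant under renaming the actions, such that no rule with a finite sample size dominates both.*

**Proof.** Relative to $S^2$, the rule $F^\pm$ changes $p_i'$ by $\pm p_1p_2p_3\,\pi_i(\pi_{i+1}-\pi_{i+2})$ for $i=1,2,3$. By (3),
$$EIP_{F^\pm}=(2-\bar\pi)\operatorname{Var}\ \pm\ p_1p_2p_3(\pi_1-\pi_2)(\pi_2-\pi_3)(\pi_1-\pi_3). \tag{8}$$
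Order these three actions so that $\pi_i\ge\pi_j\ge\pi_k$. The last term has absolute value at most
$$p_j(1-\pi_j)\cdot p_ip_k(\pi_i-\pi_k)^2\le(1-\bar\pi)\operatorname{Var}.$$
So $EIP_{F^\pm}\ge\operatorname{Var}$, which proves the first statement.

Let $\varepsilon>0$ be small and $\gamma=\varepsilon^{3/2}$. Consider the state
$$p_1=\tfrac23(1-\varepsilon),\qquad p_2=\tfrac13(1-\varepsilon),\qquad p_3=\varepsilon .$$
Let $P^+$, $P^-$ and $P^0$ be the bandits with payoffs in $\{0,1\}$ in which $(\pi_1,\pi_2)$ equals $(1,1-\gamma)$, $(1-\gamma,1)$ and $(1,1)$ respectively, and all other actions pay zero. Call $1-\sum_ip_i'\pi_i$ the *loss* of a rule.

For $M\ge2$, (3) shows that in $P^\pm$ the rule $S^M$ has $p_3'=\varepsilon(1-\bar\pi)^M\le4\varepsilon^3$. It also has $p_2'\le\frac13$ in $P^+$ and $p_1'\le\frac23$ in $P^-$, since the worse of these two actions loses ground relative to the better one. So its losses in $P^+$ and $P^-$ add up to at most $\gamma+8\varepsilon^3$.

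By (8), $F^+$ in $P^+$ and $F^-$ in $P^-$ each lose $p_1p_2\varepsilon\gamma(1-\gamma)$ less than $S^2$. For small $\varepsilon$, a rule dominating both must therefore have losses adding up to at most
$$\gamma+8\varepsilon^3-c\,\varepsilon^{5/2}, \tag{9}$$
with a constant $c>0$.

Now take any rule with sample size $N$. Its loss is at least $\gamma(1-p_1')$ in $P^+$ and at least $\gamma(1-p_2')$ in $P^-$. The observations in $P^\pm$ can be coupled with those in $P^0$ so that they differ with probability at most $(N+1)\gamma$. Since $p_1'+p_2'\le1$ in $P^0$, the two losses add up to at least
$$\gamma-2(N+1)\gamma^2=\gamma-2(N+1)\varepsilon^3 .$$
This exceeds (9) for small $\varepsilon$.

For the last statement, modify $S^3$ in groups that have exactly one failure and use the actions $i,i,j,k$, with $i,j,k$ distinct. Choose $i$ with probability $\frac13-\tau$ if the failure uses $i$, and with probability $\frac23+\tau$ otherwise. Divide the remaining probability equally among the other successful actions. The case $\tau=0$ is $S^3$. Adding up the three possibilities for the failure shows that the expected improvement changes by
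$$12\tau\sum_i\ \sum_{j<k,\ j,k\ne i}p_i^2p_jp_k\,\pi_i(\pi_j+\pi_k)(\pi_i-\pi_j)(\pi_i-\pi_k).$$
In absolute value this is at most
$$12|\tau|\sum_ip_i\Big(\sum_jp_j|\pi_i-\pi_j|\Big)^2\le24|\tau|\operatorname{Var}.$$
So the rules with $\tau=\pm\frac1{24}$ are improving. In $P^\pm$ respectively, they lose $(1+o(1))\varepsilon\gamma/27$ less than $S^3$. A rule dominating both would again satisfy (9). ■

Equation (8) also shows that $F^+$ dominates the proportional imitation rule without being dominated by $\hat F$. The same calculation applies to each fixed composition of the group. Hence Theorems 1 and 2 of the discussion paper [5] need an additional hypothesis when $n\ge3$: the characterization given there forces equal net flows to two members with equal payoffs, which excludes $F^\pm$. Our proofs do not use that characterization.

## A The Proof of Lemma 1

The divisibility argument below is of the kind used to describe unbiased estimators of zero under moment restrictions (see Hoeffding [1]).

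**Proof.** Fix a finite support containing $0$ and $1$. Each $f_k$ is a polynomial of degree at most $k$ in $P_1$ and at most $m-k$ in $P_2$. It therefore extends to signed measures of mass one.

Suppose that $P_1$ and $P_2$ have full support and $\Delta=0$. Nearby bandits have either sign of $\Delta$. Since $F$ is improving, continuity gives $p_1'=p_1$ for all $p$, and by (6) every $f_k$ is zero. Thus $f_k$ vanishes on an open part of the hyperplane $\Delta=0$. It therefore vanishes on the whole hyperplane and is divisible by $\Delta$.

(a) As $f_0$ does not depend on $P_1$ and $f_m$ does not depend on $P_2$, both are zero. Replacing $P_1$ by $P_1-\Delta(\delta_1-\delta_0)$ makes $f_k$ zero. It changes the $k$-fold product of $P_1$ by a signed measure of mass zero and total variation norm at most $(1+2|\Delta|)^k-1$. Choice probabilities lie in $[0,1]$, so
$$|f_k|\le\tfrac12\left(e^{2k|\Delta|}-1\right).$$
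This is at most $2k|\Delta|$ if $2k|\Delta|\le1$. Otherwise use $|f_k|\le1$.

(b) and (c) The quotient $\lambda=mf_1/\Delta$ has degree zero in $P_1$ and degree at most $M-1$ in $P_2$. It is nonnegative because $EIP/p_1\to\lambda\Delta^2$ as $p_1\to0$. For $P_1=\delta_x$ and $P_2=Q$, the number $1+\lambda(Q)(x-\pi(Q))$ is $m$ times the probability of choosing action 1 given $k=1$. Taking $x=0$ proves (c). Comparing $x=1$ with $x=0$ gives $\lambda\le m$.

(d) Here $\lambda$ is affine, so $\lambda(Q)=E_Q\sigma^2$ with $\sigma^2(y)=\lambda(\delta_y)\ge0$. Then
$$R(Q)=E\left[1-\tfrac12\left(y\sigma^2(z)+z\sigma^2(y)\right)\right]$$
for independent draws $y,z$ from $Q$. A symmetric function of two draws is determined by its expectations under all $Q$. By (c), symmetrized, the integrand is nonnegative, so $\sigma^2$ is feasible. Exchanging the actions gives $3f_2=\Delta E_{P_1}\sigma^1$ with $\sigma^1$ feasible. Now apply (6). ■

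## B The Proof of Theorem 2

**Proof.** Let $m=M+1\ge3$. A *block* of length $\ell$ is a pair $(W,S)$ of functions of $\ell$ payoffs such that $0\le W\le1$, $0\le S\le\ell$, and
$$E_QW=1-\pi(Q)\,E_QS$$
under independent draws from any $Q$. Blocks $(W,S)$ and $(W',S')$ on disjoint sets of observations combine into the block $(WW',\,S+WS')$, whose length is the sum of their lengths. The pair $(1-y,1)$ is a block of length one, which we call *short*. Each feasible $\sigma$ gives a block of length two, with
$$W=1-\tfrac12\left(y\sigma(z)+z\sigma(y)\right),\qquad S=\tfrac12\left(\sigma(y)+\sigma(z)\right).$$

**The lower bound.** A block of length at most $M$ defines a rule with sample size $M$ as follows. If exactly one member uses action 1 and her payoff is $x$, apply the block to the other payoffs and choose action 1 with probability $(W+xS)/m$. Otherwise copy a random member. This rule is improving, with $\lambda=ES$ and $R=EW$.

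Let $Q_t$ be as in the proof of Theorem 1(c). Combining $M$ short blocks gives $R(Q_t)=((1-t)/2)^M$. Combining $\lfloor M/2\rfloor$ blocks derived from $\tilde F$ gives $R(Q_t)=t^{2\lfloor M/2\rfloor}$. For a rule dominating both, the polynomial $R(Q_t)$ has a zero of order at least $M$ at $1$ and of order at least $2\lfloor M/2\rfloor$ at $0$. It equals one at $t=-1$. Its degree, and hence the sample size, is at least $M+2\lfloor M/2\rfloor$.

The upper bound takes five steps. The first treats an action that is seen once, and the second treats groups in which both actions are seen often.

**Step 1.** *There is a block of length $\ell=O(m^2\ln m)$ with $E_QS\ge\lambda(Q)$ for all $Q$ and all improving rules with sample size $M$.*

Fix such a rule and a distribution $Q$ with mean $\pi>0$. Let
$$D=\min_{c\in\mathbb R}E_Q|1-cy|,$$
and let $c$ attain the minimum. We claim that
$$R(Q)\ge\max\{1-m\pi,\ D^M\}. \tag{10}$$
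The first bound restates $\lambda\le m$. For the second, assume $D>0$. The first-order condition for $c$ gives a function $\varphi$ with $|\varphi|\le1$ and $E[y\varphi]=0$, equal to the sign of $1-cy$ wherever $cy\ne1$. Then $E\varphi=E[\varphi(1-cy)]=D$. So the signed measure $\varphi Q/D$ has mass one and mean zero, and the polynomial $R$ equals one there. By Lemma 1(c), $1\le D^{-M}R(Q)$.

Let $b=4m+1$. Given $y_1,\dots,y_b$, put
$$Y_a=\max\Big\{\frac1{b-1},\ \max_{a'\ne a}y_{a'}\Big\},\qquad S=\frac1b\sum_a\frac1{Y_a},\qquad W=1-\frac1b\sum_a\frac{y_a}{Y_a}.$$
To see that this is a block, only $W\ge0$ needs checking. Suppose $y_1$ is the largest payoff. Then $Y_2=\dots=Y_b$, and $\rho=Y_2/Y_1$ lies in $[1,b-1]$. Since $y_1\le Y_2$ and $y_a\le Y_1$ for $a\ge2$,
$$\sum_a\frac{y_a}{Y_a}\le\rho+\frac{b-1}\rho\le b .$$

Combine $2M$ of these *long* blocks with $\lceil4mM\ln b\rceil$ short ones. We show that the resulting $EW$ is at most the right side of (10).

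If $\pi\le1/(2m)$, the short blocks give $EW\le e^{-2m\pi}\le1-m\pi$. If $\pi>1/(2m)$ and $D\ge b^{-2}$, they give $EW\le b^{-2M}\le D^M$.

In the remaining case, $\pi>1/(2m)$ and $D<b^{-2}$. From $|1-c\pi|\le D$ we get $0<c\le4m=b-1$. Hence
$$cY_1\le1+\sum_{a\ge2}|1-cy_a|,\qquad\text{so}\qquad E\frac1{cY_1}\ge1-(b-1)D .$$
One long block therefore has
$$EW=1-c\pi\,E\frac1{cY_1}\le1-(1-D)\left(1-(b-1)D\right)\le bD\le\sqrt D,$$
and $2M$ of them give $EW\le D^M$.

Thus $EW\le R(Q)$, that is, $ES\ge\lambda(Q)$. If $\pi=0$, then $S$ is at least the number of short blocks, which exceeds $m\ge\lambda(Q)$.

**Step 2.** *Let $G$ be a positive integer, $j=16G^2$ and $0<\alpha<1$. Using $j$ payoffs of each action, one can choose action 1 with a probability $\beta$ that equals $\alpha$ when $\Delta=0$, and whose odds $\beta/(1-\beta)$ otherwise differ from $\alpha/(1-\alpha)$ by a factor of at least $e^{G|\Delta|}$ in favor of the better action.*

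Pair a payoff $x$ of action 1 with a payoff $y$ of action 2, and toss a coin that shows heads with probability $(1+x-y)/2$. The number $X$ of heads in the $j$ pairs is binomial with parameter $\theta=(1+\Delta)/2$. Use the one-sided binomial test $\psi(X)$ of size $\alpha$ at $\theta=\frac12$. It equals one above a threshold $t$, equals zero below $t$, and randomizes at $t$. For $\beta=E\psi$ and $0<\theta<1$,
$$\theta(1-\theta)\frac{d\beta}{d\theta}=E[(\psi-\beta)(X-t)]\ge\beta(1-\beta)\,E|X-t| .$$

Let $U$ be the difference of two independent copies of $X$, and let $v=j\theta(1-\theta)$. Then $EU^2=2v$ and $EU^4\le2v+12v^2$. By Hölder's inequality,
$$E|X-t|\ge\tfrac12E|U|\ge\frac{(EU^2)^{3/2}}{2(EU^4)^{1/2}}\ge\frac v{\sqrt{1+6v}} .$$
So the derivative of $\ln(\beta/(1-\beta))$ with respect to $\theta$ is at least $j/\sqrt{1+3j/2}\ge\sqrt j/2=2G$. Integrating proves the claim, with $\theta\in\{0,1\}$ following by continuity.

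**Step 3: the rule.** Let $\eta=1/(48m^2)$. Choose the group size $\nu=N+1$ so that, with $G=\lceil16m^2\ln\nu\rceil$ and $j=16G^2$,
$$\nu\ge2j\max\{\ell+1,\ 1/\eta\}. \tag{11}$$
This is possible with $\nu=O(m^6\ln^3m)$.

Define $F^*$ as follows. Let $k$ members use action 1, with payoffs $x_1,x_2,\dots$, and let $y_1,y_2,\dots$ be the payoffs of the other members.

- If only one action is present, choose it.
- If $1\le k<j$, apply the block of Step 1 to $y_1,\dots,y_\ell$. Choose action 1 with probability
$$\frac1\nu(W+x_1S)\quad\text{if }k=1,\qquad\frac k\nu(W+x_1S)(1+x_2-y_{\ell+1})\quad\text{if }k\ge2 .$$
- If $1\le\nu-k<j$, do the same with the actions exchanged.
- Otherwise use Step 2 with $\alpha=k/\nu$.

By (11), the required observations exist and the displayed numbers lie in $[0,1]$. Multiplying factors that have mean one when $\Delta=0$ is a standard device in testing by betting (see [7]). For every $k$, the better action is chosen with probability at least its share in the group.

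Let $F$ be any improving rule with sample size $M$. By symmetry, assume $p=p_1\le\frac12$. If $p=0$ or $\Delta=0$, both rules have zero expected improvement. So assume $p>0$ and $d=|\Delta|>0$. We must show that $F^*$ chooses the better action at least as often as $F$ does.

**Step 4: the case $p\ge\eta$.** By Lemma 1(a) and (6), $F$ raises the share of the better action by at most $2mpd$. It also leaves a share of at least $\eta^m$ on the worse action.

Put $\Gamma=\ln(4/\eta^{m+1})$. Then
$$1+\Gamma\le(m+2)\ln(1/\eta)\le2m\ln\nu\le G/(8m).$$
Let $\alpha$ now be the share of the better action in the group of $\nu$ members, and let $B$ be the event $\eta/2\le\alpha\le1-\eta/2$. By Chernoff's bound, a binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Hence
$$\Pr(B^c)\le2e^{-\nu\eta/8}\le2e^{-j/4}\le2e^{-\Gamma}\le\eta^m/2 .$$
On $B$ each action has at least $j$ users, so Step 2 applies.

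If $Gd\ge\Gamma$, then on $B$ the worse action is chosen with probability at most $(2/\eta)e^{-\Gamma}=\eta^m/2$. In total it is chosen with probability at most $\eta^m$, as required.

If $Gd<\Gamma$, then on $B$ the probability of choosing the better action exceeds $\alpha$ by at least
$$\alpha(1-\alpha)(1-e^{-Gd})\ge\alpha(1-\alpha)\frac{Gd}{1+\Gamma}\ge8md\,\alpha(1-\alpha).$$
Moreover,
$$E[\alpha(1-\alpha)1_B]\ge p(1-p)(1-1/\nu)-\eta^m/8\ge p/4 .$$
So $F^*$ raises the share of the better action by at least $2mpd$, as required.

**Step 5: the case $p<\eta$.** Write $(k/\nu)r_k$ for the probability that $F^*$ chooses action 1 given $k\ge1$. Its new share of action 1 is $p\,Er_\kappa$, where $\kappa-1$ is binomial with parameters $N$ and $p$. Let $K=\nu/(2m+4)$, so that $K\ge j$. Concavity of $1-(1-p)^N$ in $p$, together with $N\eta\ge1$, gives the first bound below. Markov's inequality gives the second.
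$$\Pr(\kappa\ge2)\ge\frac p{2\eta}=24m^2p,\qquad\Pr(\kappa>K)\le\frac{Np}{K-1}\le8mp. \tag{12}$$
Let $\lambda=\lambda(P_2)$ belong to $F$ and let $\lambda^*=E_{P_2}S\ge\lambda$. By independence,
$$r_1=1+\lambda^*\Delta\ge0,\qquad r_k=(1+\lambda^*\Delta)(1+\Delta)\quad\text{for }2\le k<j. \tag{13}$$

*Suppose first that $\Delta\ge-1/(2m)$.* In (6), use Lemma 1(b) for $k=1$ and $|f_k|\le2k(k-1)d$ for $k\ge2$. This shows that $F$ raises the share of the better action by at most $pd(\lambda+2m^2p)$. The rule $F^*$ raises it by $pd\,Eg_\kappa$, where $g_k=(r_k-1)/\Delta\ge0$.

By (13), $g_1\ge\lambda$, and for $2\le k<j$,
$$g_k=1+\lambda^*(1+\Delta)\ge1+\lambda+\lambda\Delta\ge\lambda+\tfrac12 .$$
For $j\le k\le K$, put $\alpha=k/\nu\le1/(2m+4)$ and $w=(m+1)d$. If $\Delta>0$, Step 2 and $e^{Gd}\ge1+2w$ give
$$r_k-1\ge\frac{2w(1-\alpha)}{1+2\alpha w}\ge w,$$
because $\alpha(2+2w)\le1$. If $\Delta<0$, then $w\le\frac23$, and Step 2 gives
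$$r_k\le\frac1{\alpha+(1-\alpha)e^{Gd}}\le\frac1{1+3w}\le1-w .$$
In both cases $g_k\ge m+1\ge\lambda+\frac12$. By (12),
$$Eg_\kappa\ge\lambda+\tfrac12\Pr(\kappa\ge2)-\left(m+\tfrac12\right)\Pr(\kappa>K)\ge\lambda+(4m^2-4m)p\ge\lambda+2m^2p,$$
as required.

*Suppose finally that $\Delta<-1/(2m)$.* Action 1 is then the worse action. Counting only groups with $k=1$ or $k=m$, the rule $F$ leaves it a share of at least
$$p(1-p)^M(1-\lambda d)+p^m. \tag{14}$$

Under $F^*$, by (12) and (13), groups with $k<j$ contribute at most
$$p(1-\lambda d)\left(1-d\Pr(\kappa\ge2)\right)\le p(1-\lambda d)(1-12mp)\le p(1-\lambda d)(1-p)^M .$$
Groups with $j\le k\le\nu/2$ have probability at most $\Pr(k\ge m)\le(\nu p)^m/m!$. By Step 2 they choose action 1 with probability at most $e^{-Gd}\le\nu^{-m}$, so they contribute at most $p^m/2$. Groups with $k>\nu/2$ have probability at most
$$2^\nu p^{\nu/2}\le p^m(16p)^{\nu/4}\le p^m/2 .$$
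The total does not exceed (14). Hence $F^*$ dominates $F$. ■
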